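\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\title{Discussion of a coverage theorem for $L_\infty$-credible regions:\\ An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In his discussion of \citet{SVZ}, \citet{Ghosal} proved an attractive theorem on Bayesian credible bands. Such bands are easy to obtain from posterior draws, but whether they contain the true function is a separate matter. \citet{Cox} and \citet{Freedman} showed that nonparametric credible sets can have poor frequentist coverage, and \citet{Knapik} explained how the coverage of $L_2$-balls depends on the smoothness of the prior relative to that of the truth. Ghosal considered the $L_\infty$-distance and a Gaussian Fourier series prior in the white noise model. He showed that a band of fixed credibility, widened by a constant factor, has nearly optimal width and coverage tending to one. The purpose of this note is to give a short and elementary proof of that theorem.

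The original argument adapts that of \citet{Yoo} for regression with B-spline priors. It estimates the increments of two Gaussian processes and bounds their expected suprema by a maximal inequality based on chaining. To bound the width of the band from below, it compares the median of a supremum with its mean, shows that the values of the process on a grid are well separated, and applies Slepian's inequality. Two applications of Borell's inequality then turn expectations into probabilities. In related work, \citet{Gine} and \citet{Castillo} obtained $L_\infty$-contraction rates for wavelet priors, and \citet{Yang} studied bands in Gaussian process regression by means of Gaussian approximation and comparison inequalities.

We shall bound the probabilities directly, with no increment estimates and no entropy, comparison or concentration theorem. The upper bound comes from Parseval's identity applied to a power of a trigonometric polynomial. The lower bound holds because the posterior has a summand whose values on a grid are exactly independent. Both devices are classical. The first is the usual proof of the inequality of \citet{Nikolskii} [see \citet{DeVore}, Chapter~4]. Together with a moment of logarithmic order it yields an estimate of the type of \citet{Salem}, and adding such estimates over blocks of frequencies is standard for random Fourier series [\citet{Kahane}, Chapters~6 and~7]. The second is Tsirelson's method for small deviations [\citet{Lifshits}], whose periodic version appears in Section~4 of \citet{Aurzada}. A one-sided bound will replace their appeal to Anderson's inequality. From Ghosal's proof we keep the decomposition into posterior fluctuation, sampling error and bias. Our contribution is the observation that the two devices, both proved below, give the entire theorem.

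Let $\phi_1=1$, $\phi_{2r}(x)=\sqrt2\cos(2\pi rx)$ and $\phi_{2r+1}(x)=\sqrt2\sin(2\pi rx)$, $r\ge1$, be the Fourier basis on $[0,1]$, and write $f=\sum_i\theta_i\phi_i$. Observing $dY(t)=f(t)\,dt+n^{-1/2}\,dW(t)$ amounts to observing $D_n=(Y_1,Y_2,\ldots)$, where $Y_i=\theta_i+n^{-1/2}\varepsilon_i$ and the $\varepsilon_i$ are i.i.d.\ $N(0,1)$. Under the prior $\Pi_\alpha$ the $\theta_i$ are independent $N(0,i^{-2\alpha-1})$. Given $D_n$, they are therefore independent $N(nv_iY_i,v_i)$, where
\[
v_i=(i^{2\alpha+1}+n)^{-1},
\]
and the posterior mean is $\hat f=\sum_i nv_iY_i\phi_i$. The true function $f_0=\sum_i\theta_{0i}\phi_i$ lies in $B(\alpha,R)=\{f:\sum_i i^\alpha|\theta_i|\le R\}$. We write $a\lesssim b$ or $b\gtrsim a$ if, for large $n$, the ratio $a/b$ is at most a constant depending only on $\alpha$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{theorem}\label{main}
Fix $\alpha>0$, $R>0$ and $0<\gamma<1$. Put $\epsilon_n=n^{-\alpha/(2\alpha+1)}\sqrt{\log n}$, and let $h_n$ satisfy $\Pi_\alpha(f:\|f-\hat f\|_\infty\le h_n\mid D_n)=1-\gamma$. Then, uniformly over $f_0\in B(\alpha,R)$:
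\begin{itemize}
\item[\textup{(i)}] $\E_{f_0}\Pi_\alpha(f:\|f-f_0\|_\infty>M_n\epsilon_n\mid D_n)\to0$ whenever $M_n\to\infty$;
\item[\textup{(ii)}] $P_{f_0}\{\|f_0-\hat f\|_\infty\le Mh_n\}\to1$ for a constant $M$ depending only on $\alpha$;
\item[\textup{(iii)}] $h_n\asymp\epsilon_n$.
\end{itemize}
\end{theorem}

This is Theorem~1 of \citet{Ghosal} with no restriction on the credibility level. The condition there reads $\gamma\ge1/2$ in the statement, while the proof uses $\gamma\le1/2$; both ranges are covered here. The prior variance is printed there as $i^{-2\alpha+1}$, but the posterior formulas and the proof are those for $i^{-2\alpha-1}$. The increment estimate in that proof involves $\sum_i i^2v_i$, which is finite only if $\alpha>1$, whereas the argument below applies to every $\alpha>0$.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $n\ge2$ and $k=n^{1/(2\alpha+1)}$, so that $\epsilon_n=k^{-\alpha}\sqrt{\log n}$ and
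\begin{equation}\label{var}
v_i\le\max(i,k)^{-2\alpha-1}\quad\text{for all }i,\qquad
v_i\ge\tfrac12\, i^{-2\alpha-1}\quad\text{for }i\ge k.
\end{equation}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ $N(0,1)$. Whatever the data, the posterior law of $f-\hat f$ is that of $Z$, and under $P_{f_0}$ we have $\hat f-f_0=V-b$, where
\[
Z=\sum_i\sqrt{v_i}\,\xi_i\phi_i,\qquad
V=\sum_i\sqrt n\,v_i\varepsilon_i\phi_i,\qquad
b=\sum_i i^{2\alpha+1}v_i\theta_{0i}\phi_i.
\]
By (\ref{var}), $i^{\alpha+1}v_i\le k^{-\alpha}$, so that $\|b\|_\infty\le\sqrt2Rk^{-\alpha}=o(\epsilon_n)$.

We first show that there is a constant $C=C(\alpha)$ such that every series $G=\sum_i a_i\xi_i\phi_i$ with $a_i^2\le v_i$ is almost surely continuous and satisfies
\begin{equation}\label{upper}
\Prob\{\|G\|_\infty>C\epsilon_n\}<1/n.
\end{equation}
This applies to $Z$, and also to $V$ because $nv_i\le1$. Let $L\ge1$, let $T$ be a real trigonometric polynomial of degree at most $L/2$, and let $m$ be a positive integer. Then $T^m$ has at most $mL+1\le2^mL$ nonzero complex Fourier coefficients $c_r$, so the Cauchy--Schwarz inequality and Parseval's identity give
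\begin{equation}\label{power}
\|T\|_\infty^{2m}\le\Bigl(\sum_r|c_r|\Bigr)^2\le2^mL\int_0^1T(x)^{2m}\,dx.
\end{equation}
Put $L_j=2^jk$ and write $G=\sum_{j\ge0}T_j$, where $T_0$ contains the terms with $i\le k$ and $T_j$, $j\ge1$, those with $L_{j-1}<i\le L_j$. The polynomial $T_j$ has degree at most $L_j/2$ and at most $L_j$ terms. By (\ref{var}), $T_j(x)$ is a centered normal variable with variance at most $2L_j(L_j/2)^{-2\alpha-1}\lesssim L_j^{-2\alpha}$. Taking expectations in (\ref{power}) and using $\E\xi_1^{2m}\le(2m)^m$, we get
\[
\bigl(\E\|T_j\|_\infty^{2m}\bigr)^{1/(2m)}\lesssim\sqrt m\,L_j^{1/(2m)-\alpha}.
\]
Choose $m=\lceil\log n+1/\alpha\rceil$. Then $L_j^{1/(2m)}\le\sqrt e\,2^{j\alpha/2}$, so the right-hand side is $\lesssim2^{-j\alpha/2}\epsilon_n$. By the triangle inequality, $\sum_j\|T_j\|_\infty$ has $L_{2m}(\Prob)$-norm at most $C\epsilon_n/2$ for a suitable $C$. Hence $\sum_jT_j$ converges uniformly almost surely, and Markov's inequality bounds the probability in (\ref{upper}) by $4^{-m}<1/n$.

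Next we show that, for some $c=c(\alpha)>0$ and all large $n$,
\begin{equation}\label{lower}
\Prob\{\|Z\|_\infty\le c\epsilon_n\}<1/n.
\end{equation}
Let $N=\lceil k\rceil$, $v=\min\{v_i:2N\le i<4N\}$ and $\tau^2=2Nv$, so that $\tau\gtrsim k^{-\alpha}$ by (\ref{var}). For $2N\le i<4N$, split the $i$th coefficient of $Z$ into independent $N(0,v)$ and $N(0,v_i-v)$ parts. This shows that $Z$ has the law of $S+U$, where $S=\sqrt v\sum_{2N\le i<4N}\xi_i\phi_i$ and $U$ is a continuous process independent of $S$. For $1\le j,l\le N$,
\[
\operatorname{cov}\bigl(S(j/N),S(l/N)\bigr)
=2v\sum_{r=N}^{2N-1}\cos\frac{2\pi r(j-l)}{N}
=\tau^2\,\mathbf 1\{j=l\},
\]
so the $N$ variables $S(j/N)$ are i.i.d.\ centered normal with variance $\tau^2$. For real $u$, the event $|S(j/N)+u|\le\tau t$ implies $S(j/N)\le\tau t$ if $u\ge0$, and $S(j/N)\ge-\tau t$ if $u<0$. Its probability is thus at most $\Phi(t)$, where $\Phi$ is the standard normal distribution function. Conditioning on $U$ gives
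\[
\Prob\{\|Z\|_\infty\le\tau t\}\le\Phi(t)^N\le\exp\{-N(1-\Phi(t))\}.
\]
Take $t=\sqrt{\log N}$. Then $\tau t\gtrsim\epsilon_n$ and $1-\Phi(t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}=N^{-1/2+o(1)}$. As $N$ grows like a power of $n$, this proves (\ref{lower}).

Finally, let $n$ be large, and in particular let $1/n\le\gamma\le1-1/n$. Since $\Prob\{\|Z\|_\infty\le h_n\}=1-\gamma$, the bounds (\ref{upper}) and (\ref{lower}) force $c\epsilon_n<h_n<C\epsilon_n$, which is (iii). By (\ref{upper}) for $V$ and the bound on $b$,
\[
P_{f_0}\{\|\hat f-f_0\|_\infty>2C\epsilon_n\}<1/n\qquad\text{for all }f_0\in B(\alpha,R).
\]
This gives (ii) with $M=2C/c$. Combined with (\ref{upper}) for $Z$, it also gives $\E_{f_0}\Pi_\alpha(f:\|f-f_0\|_\infty>3C\epsilon_n\mid D_n)<2/n$, and (i) follows.
\end{proof}

The equation defining $h_n$ always has a solution. Indeed, given $\xi_2,\xi_3,\ldots$, the norm $\|Z\|_\infty$ has the form $|\sqrt{v_1}\,\xi_1-A|+A'$ with $A$ and $A'$ fixed, so its law has no atoms. The last paragraph of the proof also shows a little more than was stated. The sequence $M_n$ can be replaced by a constant, the probability of noncoverage is eventually below $1/n$, and $\gamma$ may vary with $n$ anywhere in $[1/n,1-1/n]$ with the same inflation factor $M$.

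The proof carries over to the mildly ill-posed model of \citet{SVZ} in the Fourier basis, where $Y_i=\kappa_i\theta_i+n^{-1/2}\varepsilon_i$ and $i^p\kappa_i$ is bounded away from zero and infinity for some $p\ge0$. Let the constants now depend on the sequence $(\kappa_i)$ as well. The posterior variances are $v_i=(i^{2\alpha+1}+n\kappa_i^2)^{-1}$. With $k=n^{1/(2\alpha+2p+1)}$ we have $n\kappa_i^2\asymp k^{2\alpha+1}(k/i)^{2p}$, so (\ref{var}) holds up to constant factors. The formulas for $Z$ and $b$ are unchanged, and the coefficients of $V$ become $\sqrt n\,\kappa_iv_i$, whose squares are again at most $v_i$. Nothing else about the model was used, so Theorem~\ref{main} holds with $\epsilon_n=n^{-\alpha/(2\alpha+2p+1)}\sqrt{\log n}$.

We have not addressed unknown smoothness. \citet{Ghosal} argued heuristically that coverage should persist for polished tail sequences when $\alpha$ is replaced by its empirical Bayes estimate. In their rejoinder, \citet{Rejoinder} cautioned that this estimate appears to track Sobolev regularity, which can differ from the index of the class $B(\alpha,R)$. In the proof above the true function enters only through $b$. A natural next question is therefore which condition on $f_0$ keeps $\|b\|_\infty$ of no larger order than $\epsilon_n$ when both are evaluated at the estimated $\alpha$.

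\end{document}
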